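\documentclass[]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\scg}{\mathcal{G}}
\newcommand{\scf}{\mathcal{F}}
\newcommand{\scy}{\mathcal{Y}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tv}[1]{\|#1\|_{TV}}

\begin{document}

\title{A Short Proof of the Convergence Rate\\ of the Maximum Likelihood
Estimator\\ of a Discrete Mixture Density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}

We give a short proof of the theorem of Greenshtein and Ritov (2026) on the
total variation error of the semiparametric maximum likelihood estimator of a
discrete mixture density. The first-order condition and one application of
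the Cauchy--Schwarz inequality show that this error never exceeds the
Hellinger error of the empirical density. The theorem then follows, with a
sharper bound, from the variance of a binomial proportion. We also discuss
what it implies for functionals of the mixing distribution.

\medskip
\noindent\emph{Some key words:} Empirical Bayes; Hellinger distance;
semiparametric maximum likelihood.

\section{Introduction}

The purpose of this paper is to explain, by an elementary argument, why
maximum likelihood recovers the density of a discrete observation in the
nonparametric empirical Bayes model. The latent variables
$\theta_1,\dots,\theta_n$ are drawn independently from an unknown $G$, and each
produces an observation $Y_i\sim f(\cdot\mid\theta_i)$. The $Y_i$ are thus
i.i.d.\ with a mixture density $f_G$, whose support we denote by
$y_1,y_2,\dots$. Let $\hat G$ be a semiparametric maximum likelihood estimator
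(SPMLE) of $G$. It need not be unique, and $G$ need not be identifiable.

The main theorem of Greenshtein and Ritov (2026, Theorem 1) bounds the error
of $f_{\hat G}$ in terms of
\[
 \nu(\eps)=\sum_j\ind\bigl(f_G(y_j)\ge\eps\bigr),\qquad
 \xi(\eps)=\sum_j f_G(y_j)\ind\bigl(f_G(y_j)\le\eps\bigr).
\]
It asserts that $f_{\hat G}$ is consistent in total variation and that, for a
slowly increasing sequence $L_n$,
\begin{equation}\label{eq:GR}
 \tv{f_{\hat G}-f_G}
 =O_p\Bigl(\sqrt{\frac{\xi(L_n/n)}{\eps}+\frac{\nu(1/n)}{n\eps}}
 +\xi(\eps)\Bigr).
\end{equation}
It also asserts the rate $O_p(n^{-1/3})$ under the sub-geometric tail
condition\footnote{The exponent is printed there as $1/3$, an evident
misprint.}
\begin{equation}\label{eq:rho}
 \rho\equiv\inf_m\frac{f_G(y_m)}{\sum_{j\ge m}f_G(y_j)}>0 .
\end{equation}

Their proof goes through the Kullback--Leibler divergence $D(f_n\|f_G)$, where
$f_n$ is the empirical density. The next example shows why this is hard, and
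why the Hellinger distance $H$ is easier to work with.

\begin{example}\label{ex:first}
Since $f_n(Y_i)\ge1/n$ and $f_G(Y_i)\le1$ for all $i$,
\[
 D(f_n\|f_G)=\frac1n\sum_{i=1}^n\log\frac{f_n(Y_i)}{f_G(Y_i)}
 \ge\frac1n\max_i\log\frac1{f_G(Y_i)}-\log n .
\]
A single observation in a sufficiently rare cell therefore makes the
divergence as large as we please. In contrast, moving one observation changes
$H(f_n,f_G)$ by at most $\sqrt{2/n}$.
\end{example}

We show that, for every sample and every SPMLE,
\begin{equation}\label{eq:key}
 \tv{f_{\hat G}-f_G}\le H(f_n,f_G).
\end{equation}
The idea is to compare both $f_{\hat G}$ and $f_G$ with the geometric mean
$\sqrt{f_nf_G}$, rather than with $f_n$. The right side of \eqref{eq:key} does
not involve the estimator, and its mean square is bounded in one line. This
gives \eqref{eq:GR} with no need for $\eps$ or $L_n$, and the rate
$\sqrt{(\log n)/n}$ under \eqref{eq:rho}.

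\section{Preliminaries}

\subsection{Basic definitions}

The observations take values in a countable set $\scy$, and densities are
taken with respect to counting measure. For a mixing distribution $G'$ on
$\Theta$, write $f_{G'}(y)=\int f(y\mid\theta)\,dG'(\theta)$. An SPMLE is any
maximizer $\hat G=\hat G_n$ of $\prod_{i=1}^nf_{G'}(Y_i)$ over a class $\scg$
that contains the true $G$. Like Greenshtein and Ritov, we presuppose that a
maximizer exists.

In the nonparametric model, $\scg$ consists of all distributions on $\Theta$.
We use only that
\[
 \scf=\{f_{G'}:\ G'\in\scg\}\quad\text{is convex},
\]
and we assume this unless stated otherwise. Greenshtein and Ritov rely on the
same property in their Lemmas 1 and 2.

A sum without an index is over $\scy$, and $0/0=0$. For densities $p$ and $q$,
let $\tv{p-q}=\frac12\sum|p-q|$, $D(p\|q)=\sum p\log(p/q)$, and
\[
 H^2(p,q)=\sum(\sqrt p-\sqrt q)^2=2-2\sum\sqrt{pq}.
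\]
Finally, $f_n(y)=n^{-1}\sum_{i=1}^n\ind(Y_i=y)$.

\subsection{Earlier proofs: a brief review}

Two methods are in use for results of this kind.
\begin{enumerate}
\item {\bf Comparing likelihoods.} One starts from
$D(f_n\|f_{\hat G})\le D(f_n\|f_G)$; see Rao (1958) for an early treatment of
infinitely many cells. This is the route of Greenshtein and Ritov (2026). The
simplest version we know is that of Jana, Polyanskiy and Wu (2022, proof of
Theorem 2), who bound $D$ by $\chi^2$ on the event that no observation falls
in the tail. Their argument already yields the rate $\sqrt{(\log n)/n}$ under
\eqref{eq:rho}; see Remark \ref{rem:nonconvex}. However, this comparison alone
cannot give \eqref{eq:GR}, or even consistency, for general tails; see
Example \ref{ex:nonconvex}.

\item {\bf Using convexity.} This method is due to Pfanzagl (1988), van de
Geer (1993) and Patilea (2001). Its usual starting point is the basic
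inequality
\[
 \tfrac12H^2(f_{\hat G},f_G)\le
 \sum\frac{f_{\hat G}-f_G}{f_{\hat G}+f_G}\,(f_n-f_G).
\]
Bounding the absolute value of the ratio by one proves consistency at once,
but with a rate no better than $n^{-1/4}$. For faster rates one must deal with
the estimator on the right side. Patilea (2001) and Balabdaoui, Besdziek and
Wang (2025) do so for power series mixtures by empirical process methods. The
latter proof splits the support, bounds a bracketing entropy, and applies the
peeling device.
\end{enumerate}

Our proof takes from the second method the idea that convexity removes the
difficulty with rare cells. Two of its steps are standard. One is the
first-order condition for the maximizer; see Lindsay (1995). The other is the
bound on $\E H^2(f_n,f_G)$; see Mourtada (2025, Lemma 4) for a high-probability
version. Our contribution is the link \eqref{eq:key} between them, of which we
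know no earlier statement. It replaces the expansions, the exceptional events
and the entropy bounds of the earlier proofs.

\subsection{Overview}

The paper is organized as follows.
\begin{enumerate}
\item Lemma \ref{lem:main}, Section \ref{sec:lemma}, is the inequality
\eqref{eq:key}. Theorem \ref{thm:main}, Section \ref{sec:rate}, deduces the
theorem of Greenshtein and Ritov. These two proofs are the whole argument.
\item Section \ref{sec:ex} illustrates the bound and shows that convexity
cannot be omitted. Section \ref{sec:trunc} checks that censoring and
truncation preserve it.
\item Section \ref{sec:funct} concerns the second theorem of Greenshtein and
Ritov, on functionals of $G$. We prove it under a uniformity or a continuity
condition, and show that some such condition is needed.
\end{enumerate}

\section{Examples}\label{sec:ex}

The first example is the repeated-attempt survey discussed by Greenshtein and
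Ritov (2026, Example 2).

\begin{example}
A subject is contacted at most $\kappa$ times. We record either one of $S$
answers together with the number of attempts, or a nonresponse. There are
$\kappa S+1$ outcomes, so Theorem \ref{thm:main} below gives
$\E\tv{f_{\hat G}-f_G}^2\le(\kappa S+1)/n$ for every $n$ and every $G$.
\end{example}

The next example is in the spirit of Bahadur (1958).

\begin{example}\label{ex:nonconvex}
Let $P(K\ge k)=k^{-1/2}$, $k=1,2,\dots$, and given $K$ let $U$ be uniform on
$\{1,\dots,2^K\}$. Let $G$ be the law of $\theta=(K,U)$, and let $Y=\theta$.
The point $y_*=(2,1)$ has $f_G(y_*)\le1/4$. Consider the nonconvex class
\[
 \scg=\{G\}\cup\{G':\ f_{G'}(y_*)\ge1/2\}.
\]
An SPMLE exists, because in the second set it suffices to consider
distributions on the finite set $\{y_*,Y_1,\dots,Y_n\}$.

The equal mixture of $f_n$ and the point mass at $y_*$ has likelihood at least
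$(2n)^{-n}$, while $G$ has likelihood at most $2^{-\max_iK_i}$. With
$k_n=\lceil n^{3/2}\rceil$ we have $P(\max_iK_i<k_n)=(1-k_n^{-1/2})^n\to0$, and
$2^{-k_n}<(2n)^{-n}$ for large $n$. Hence, with probability tending to one,
every SPMLE lies in the second set, and $\tv{f_{\hat G}-f_G}\ge1/4$.

Thus any proof of consistency must use more than the fact that $\hat G$ is at
least as likely as $G$. By Example \ref{ex:first}, here
$D(f_n\|f_G)\to\infty$ in probability. So the bound
$\xi(L_n/n)+\nu(1/n)/n$ on this divergence, which is used in the original
proof, does not hold for all tails.
\end{example}

\section{On the error of the SPMLE of the observed density and of its
functionals}

\subsection{Comparison with the empirical density}\label{sec:lemma}

Everything rests on the following deterministic statement.

\begin{lemma}\label{lem:main}
For any $Y_1,\dots,Y_n$ in the support of $f_G$ and any SPMLE $\hat G$,
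\[
 \tv{f_{\hat G}-f_G}\le H(f_n,f_G).
\]
\end{lemma}

\begin{proof}
Put $a=\sqrt{f_nf_G}$. The maximal likelihood is positive, so $f_{\hat G}$, like
$f_G$, is positive wherever $f_n$ is. By convexity of $\scf$, the finite sum
$\sum f_n\log\bigl((1-t)f_{\hat G}+tf_G\bigr)$, $t\in[0,1]$, is largest at
$t=0$. Its derivative there, $\sum a^2/f_{\hat G}-1$, is therefore at most
zero. Also, $\sum a^2/f_G=\sum f_n=1$. Hence, for both $q=f_{\hat G}$ and
$q=f_G$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\begin{split}
 \Bigl(\sum|q-a|\Bigr)^2\le\sum\frac{(q-a)^2}{q}
 &=1-2\sum a+\sum\frac{a^2}{q}\\
 &\le2-2\sum a=H^2(f_n,f_G).
\end{split}
\end{equation}
By the triangle inequality, $\sum|f_{\hat G}-f_G|\le2H(f_n,f_G)$.
\end{proof}

\subsection{Censoring and truncation}\label{sec:trunc}

Suppose that $Y$ is recorded only when it falls in a set $A$. Censoring merges
$A^c$ into one outcome, which only changes the kernel $f(y\mid\theta)$. Under
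truncation the observed density is $f^A_{G'}=f_{G'}\ind_A/P_{G'}(A)$, defined
when $P_{G'}(A)>0$. These densities again form a convex set when $\scg$ is
convex, since
\[
 (1-t)f^A_{G_0}+tf^A_{G_1}=f^A_{G'}\qquad\text{for}\qquad
 G'\propto\frac{1-t}{P_{G_0}(A)}\,G_0+\frac{t}{P_{G_1}(A)}\,G_1 .
\]
Thus Lemma \ref{lem:main} and Theorem \ref{thm:main} apply to the observed
density in both cases.

\subsection{The consistency and rate of $f_{\hat G}$}\label{sec:rate}

\begin{theorem}\label{thm:main}
Suppose $Y$ is discrete. For every $n$ and every choice of SPMLE,
\begin{equation}\label{eq:risk}
 \E\tv{f_{\hat G}-f_G}^2\le r_n\equiv\sum_j\min\Bigl\{\frac1n,\,2f_G(y_j)\Bigr\}
 \le\frac{\nu(1/n)}{n}+2\xi(1/n).
\end{equation}
Moreover:
\begin{enumerate}[(i)]
\item $r_n\to0$, and $\tv{f_{\hat G}-f_G}\to0$ almost surely.
\item The bound \eqref{eq:GR} holds for all sequences $L_n\ge1$ and
$\eps=\eps_n>0$. If $L_n=o(n)$, it tends to zero for a suitable $\eps_n$.
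\item Under \eqref{eq:rho}, $r_n\le(3+\rho^{-1}\log n)/n$. In particular,
\[
 \tv{f_{\hat G}-f_G}=O_p\bigl(\sqrt{(\log n)/n}\bigr)=o_p(n^{-1/3}).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
At each $y_j$, the proportion $f_n$ has mean $f_G$ and variance at most
$f_G/n$, so
\[
 \E\bigl(\sqrt{f_n}-\sqrt{f_G}\bigr)^2
 \le\min\Bigl\{\frac{\E(f_n-f_G)^2}{f_G},\ \E(f_n+f_G)\Bigr\}
 \le\min\Bigl\{\frac1n,\,2f_G\Bigr\}.
\]
Summing over $j$ and applying Lemma \ref{lem:main} gives \eqref{eq:risk}.

(i) Dominated convergence gives $r_n\to0$. By the strong law and Fatou's
lemma, $\liminf_n\sum\sqrt{f_nf_G}\ge1$ almost surely. That is,
$H(f_n,f_G)\to0$, and Lemma \ref{lem:main} applies.

(ii) Let $b_n=\xi(L_n/n)+\nu(1/n)/n$. If $\eps\le1$, then $r_n\le2b_n/\eps$, and
\eqref{eq:GR} follows from Markov's inequality. If $\eps>1$, then
$\xi(\eps)=1$ and there is nothing to prove. Since $\nu(1/n)/n\le r_n$ and
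$\xi(0+)=0$, we have $b_n\to0$ when $L_n=o(n)$, and we may take
$\eps_n=\sqrt{b_n}$.

(iii) By \eqref{eq:rho} and induction,
$\sum_{j>m}f_G(y_j)\le(1-\rho)^m\le e^{-\rho m}$. Hence
$r_n\le m/n+2e^{-\rho m}$. Take $m=\lceil\rho^{-1}\log n\rceil$.
\end{proof}

\begin{remark}
The same proof covers the Hellinger loss. Since
$(\sqrt q-\sqrt a)^2\le(q-a)^2/q$, display \eqref{eq:cs} and the triangle
inequality in $\ell_2$ give $H(f_{\hat G},f_G)\le2H(f_n,f_G)$. Hence
$\E H^2(f_{\hat G},f_G)\le4r_n$.
\end{remark}

\begin{remark}\label{rem:nonconvex}
Unlike consistency for general tails, the $O_p$ rate in (iii) holds even for
nonconvex classes. For completeness we recall the argument of Jana, Polyanskiy
and Wu (2022). By Pinsker's inequality $2\tv{p-q}^2\le D(p\|q)$, the comparison
$D(f_n\|f_{\hat G})\le D(f_n\|f_G)$, and $\log x\le x-1$,
\[
 \tv{f_{\hat G}-f_G}^2\le2D(f_n\|f_G)\le2\sum(f_n-f_G)^2/f_G .
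\]
Let $m=\lceil2\rho^{-1}\log n\rceil$. The terms at $y_1,\dots,y_m$ have total
mean at most $m/n$. With probability at least $1-1/n$ no other value is
observed, and then the remaining terms add up to at most $n^{-2}$.
\end{remark}

\subsection{Functionals of the mixing distribution}\label{sec:funct}

Let $\eta_G=\int\eta(\theta)\,dG(\theta)$. Theorem 2 of Greenshtein and Ritov
(2026) states that $\eta_{\hat G}\to\eta_G$ in probability under three
conditions. One is that $f_{\hat G}(y_j)\to f_G(y_j)$ in probability for each
$j$, which always holds by Theorem \ref{thm:main}. The other two are as
follows.

\begin{Assumption}\label{ass:h}\leavevmode
\begin{enumerate}[(i)]
\item The functional is identifiable: $\eta_{G'}=h(f_{G'})$ for some function
$h$ and all $G'\in\scg$.
\item For some continuous functions $h_m$ and all $G'\in\scg$,
\[
 h_m\bigl(f_{G'}(y_1),\dots,f_{G'}(y_m)\bigr)\to h(f_{G'}).
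\]
\end{enumerate}
\end{Assumption}

To pass from the density to the functional, the limits in $m$ and $n$ must be
interchanged. Condition (a) below permits this, and condition (b) avoids it.

\begin{theorem}\label{thm:funct}
Suppose $Y$ is discrete and Assumption \ref{ass:h}(i) holds, together with one
of the following:
\begin{enumerate}[(a)]
\item Assumption \ref{ass:h}(ii) holds uniformly for $f_{G'}$ in some total
variation neighborhood of $f_G$ in $\scf$.
\item The sample is not truncated, $\Theta$ is a compact metric space, $\scg$
consists of all distributions on $\Theta$, and $\eta$ and all the functions
$f(y\mid\cdot)$ are continuous.
\end{enumerate}
Then $\eta_{\hat G_n}\to\eta_G$ almost surely, for any sequence of SPMLEs.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:main}, we may work on the event that
$\tv{f_{\hat G_n}-f_G}\to0$. Under (a), $h$ is a uniform limit of continuous
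functions near $f_G$, so it is continuous at $f_G$, and the claim follows.
Under (b), every subsequence of $\hat G_n$ has a further subsequence that
converges weakly to some $G'$. Along it,
$f_{G'}(y)=\lim f_{\hat G_n}(y)=f_G(y)$ for all $y$, and so
$\eta_{\hat G_n}\to\eta_{G'}=\eta_G$.
\end{proof}

If the convergence in Assumption \ref{ass:h}(ii) is merely pointwise, the
conclusion can fail.

\begin{example}
Let $Y\sim Po(\theta)$, let $y_j=j-1$, and let $\scg$ consist of all
distributions on $[1,2]$. By weak compactness every finite sample has an
SPMLE; fix one for each. There are countably many samples, and each of these
SPMLEs has at most countably many atoms. Hence some $\theta_0\in[1,2]$ is an
atom of none of them.

Put $\eta(\theta)=\ind(\theta=\theta_0)$. By bounded convergence, for every
$G'\in\scg$,
\[
 \eta_{G'}=\lim_{k\to\infty}
 \int\bigl(1-(\theta-\theta_0)^2\bigr)^ke^{\theta_0-\theta}\,dG'(\theta).
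\]
Since $\int\theta^ye^{-\theta}dG'(\theta)=y!\,f_{G'}(y)$, the $k$th integral is a
fixed linear combination of $f_{G'}(0),\dots,f_{G'}(2k)$. Taking
$k=\lfloor(m-1)/2\rfloor$ defines $h_m$, so Assumption \ref{ass:h} holds. Yet if
$G$ is the point mass at $\theta_0$, then $\eta_G=1$, while $\eta_{\hat G}=0$ for
every sample.
\end{example}

\section{Future work on continuous observations}

If $Y$ has a continuous distribution, the empirical and the true distributions
are mutually singular, and \eqref{eq:key} says nothing. The inequality still
applies to the SPMLE computed from grouped data. It would be useful to have an
equally simple comparison for the ungrouped estimator, for instance in the
Gaussian location model.

\section*{References}

\begin{list}{}{\setlength{\itemindent}{-1em}\setlength{\itemsep}{0.4em}}

\item Bahadur, R. R. (1958). Examples of inconsistency of maximum likelihood
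estimates. {\it Sankhy\=a} 20, 207--210.

\item Balabdaoui, F., Besdziek, H. and Wang, Y. (2025). Parametric convergence
rate of some nonparametric estimators in mixtures of power series
distributions. arXiv:2508.00163.

\item Greenshtein, E. and Ritov, Y. (2026). Empirical Bayes estimation of the
mean of a function of the latent variable with applications to the treatment
of nonresponse. arXiv:2607.07516.

\item Jana, S., Polyanskiy, Y. and Wu, Y. (2022). Optimal empirical Bayes
estimation for the Poisson model via minimum-distance methods.
arXiv:2209.01328 (version of May 2024).

\item Lindsay, B. G. (1995). {\it Mixture Models: Theory, Geometry and
Applications.} IMS, Hayward, CA.

\item Mourtada, J. (2025). Estimation of discrete distributions in relative
entropy, and the deviations of the missing mass. arXiv:2504.21787.

\item Patilea, V. (2001). Convex models, MLE and misspecification.
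{\it Ann. Statist.} 29(1), 94--123.

\item Pfanzagl, J. (1988). Consistency of maximum likelihood estimators for
certain nonparametric families, in particular: mixtures.
{\it J. Statist. Plann. Inference} 19, 137--158.

\item Rao, C. R. (1958). Maximum likelihood estimation for the multinomial
distribution with infinite number of cells. {\it Sankhy\=a} 20, 211--218.

\item van de Geer, S. (1993). Hellinger-consistency of certain nonparametric
maximum likelihood estimators. {\it Ann. Statist.} 21(1), 14--44.

\end{list}

\end{document}
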